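# EXPONENTIAL EXPANSIONS OF LINEARLY CONVERGENT PROXIMAL REWEIGHTED ℓ₁ ITERATES FOR PIECEWISE ANALYTIC PROBLEMS WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized proximal iteratively reweighted ℓ₁ algorithm is known to converge with finite length when its proximal matrix $\bar L$ and the co-coercivity matrix $L$ satisfy $2\bar L\succ L$. We sharpen this conclusion for piecewise analytic problems with polyhedral kinks and positive weights at the kinks. If $\bar L\succ L$ and the convergence is linear, the error is eventually equal to a convergent series of terms $k^d\lambda^k$ with $0<\lambda<1$. Hence the support becomes constant, every coordinate becomes monotone, and the remaining ℓ₁ length equals the distance to the limit. Strict complementarity is not assumed. For piecewise quadratic problems, including LASSO, SCAD and MCP regression, the series is finite, $\bar L\succeq L$ suffices, and no rate is assumed. In the whole range $2\bar L\succ L$ we obtain expansions with real $\lambda$ for linearly convergent sequences, provided that the loss and the outer function are analytic at the limit. Examples show that the support need not stabilize in this larger range.

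## 1. Introduction

This paper concerns the problem

$$\min_x\ F(x):=f_1(x)+f_2(x)+h(g(x)) \tag{1.1}$$

under the following standing assumptions.

- $f_1:\mathbb R^n\to\mathbb R$ is convex, and $\nabla f_1$ is co-coercive with a matrix $L\succ0$.
- $f_2$ is proper, lower semicontinuous and convex, and $g:\mathbb R^n\to\mathbb R^m$ has convex components.
- $h$ is concave, coordinate-wise nondecreasing, and has a locally Lipschitz gradient on an open convex set containing $g(\mathbb R^n)$.
- $F$ is coercive and definable in an o-minimal structure.

The reweighted ℓ₁ method of Candès, Wakin and Boyd [3] was extended to (1.1) by Ochs et al. [16] and linearized by Yeo and Kang [20]. Kang [9] introduced a proximal matrix $\bar L$. The main theorem of [9] states that the resulting algorithm, GPL-IRL1, converges to a critical point with finite length if $2\bar L\succ L$. The same conclusion is known for related methods with variable metrics [17], with extrapolation [21], and with nonmonotone line searches [10].

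Finite length does not prevent a coordinate from entering and leaving the support infinitely often. The usual way to exclude this is strict complementarity, $0\in\operatorname{ri}\partial F(\bar x)$ at the limit $\bar x$. It gives finite identification of the active manifold [7, 12] and a spectral description of the late iterates [12, 18]. For $\ell_p$ penalties, large weights near zero have the same effect [19]. Without such a condition, the closest results we know are those of Hale, Yin and Zhang [6] and Fadili, Malick and Peyré [4] for convex problems. They place the support of the late iterates between the support of $\bar x$ and a larger set, and allow it to keep changing between the two.

We describe the late iterates without strict complementarity, under three structural assumptions. The term *piecewise analytic* is defined in Section 2.

- **(A1)** $f_2=\pi_0+A_0$ and $g_i=\pi_i+A_i$, where the $\pi_i$ are convex polyhedral and the $A_i$ are convex and real analytic on $\mathbb R^n$. The function $\pi_0$ may take the value $\infty$.
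- **(A2)** $\nabla f_1$ is piecewise analytic. Either $h$ is analytic, or $\nabla h$ is piecewise analytic and $A_1=\dots=A_m=0$.
- **(A3)** $\partial_ih(g(x))>0$ wherever $g_i$ is not differentiable.

We call the problem *piecewise quadratic* if, in addition, $\nabla f_1$ and $\nabla h$ are piecewise affine, $A_0$ is quadratic and $A_1=\dots=A_m=0$. A point $x$ is a *knot* if $f_1$ is not analytic near $x$ or $h$ is not analytic near $g(x)$. A kink of $f_2$ or $g$ does not by itself make $x$ a knot.

Our main result is Theorem 3.8. If $\bar L\succ L$ and the convergence is linear, then for all large $k$

$$x^k=\bar x+\sum_{\lambda}P_\lambda(k)\lambda^k,\qquad 0<\lambda<1, \tag{1.2}$$

with vector polynomials $P_\lambda$. The support is then eventually constant, and finite length improves to the identity

$$\sum_{j\ge k}\|x^{j+1}-x^j\|_1=\|x^k-\bar x\|_1\qquad\text{for all large }k. \tag{1.3}$$

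For piecewise quadratic problems this holds for $\bar L\succeq L$, with no assumption on the rate or on the limit. For such problems the support also has eventual period at most two in the whole range $2\bar L\succ L$, unless $\bar x$ is a knot. To our knowledge, these conclusions are new even for iterative soft thresholding on the LASSO.

Section 2 collects the definitions and a lemma on exponential series. Section 3 recalls the algorithm and proves the main theorem. Section 4 gives applications and counterexamples, and Section 5 concludes.

## 2. Mathematical Preliminary

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M^2=\langle Mx,x\rangle$. The projection onto a closed convex set $K$ is $\Pi_K$, and its normal cone is $N_K$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** The map $\nabla f_1$ is *co-coercive with $L$* if

$$\langle\nabla f_1(x)-\nabla f_1(y),x-y\rangle\ge\|\nabla f_1(x)-\nabla f_1(y)\|^2_{L^{-1}}\quad\text{for all }x,y.$$

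The function $F$ has *Kurdyka–Łojasiewicz (KL) exponent $1/2$* at $\bar x$ if $F(x)-F(\bar x)\le C\operatorname{dist}(0,\partial F(x))^2$ whenever $(x,F(x))$ is near $(\bar x,F(\bar x))$.

Co-coercivity implies that $\frac12\|\cdot\|_L^2-f_1$ is convex; see the proof of [9, Lemma 3.1].

**Definition 2.2.** A *conical cover* is a finite family of polyhedral cones with nonempty interior, called *pieces*, whose union is the whole space.

A continuous map is *piecewise analytic* if, for each point $z$ of its domain, there is a conical cover such that on each translated piece $z+\sigma$ the map agrees near $z$ with a map analytic near $z$. *Piecewise affine* is defined in the same way.

A $C^1$ function is *conewise quadratic* if it equals a form $\frac12\langle Qu,u\rangle$, with $Q$ symmetric, on each piece of a conical cover.

If $K$ is a polyhedral cone, then $\frac12\|\Pi_K(\cdot)\|^2$ is convex and conewise quadratic, with gradient $\Pi_K$. If $\nabla\phi$ is piecewise analytic, then

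$$\phi^z(u):=\lim_{s\downarrow0}s^{-2}\big(\phi(z+su)-\phi(z)-s\langle\nabla\phi(z),u\rangle\big)$$

is conewise quadratic. Its gradient is the directional derivative of $\nabla\phi$ at $z$, and it inherits convexity or concavity from $\phi$.

Let $\Phi$ be conewise quadratic. Then $T=\nabla\Phi$ is Lipschitz and positively homogeneous, and $\langle T(u),u\rangle=2\Phi(u)$. The matrices of $\Phi^z$ are among those of $\Phi$, and

$$T(sz+u)=sT(z)+\nabla\Phi^z(u)\quad\text{if $s>0$ and $\|u\|/s$ is small enough.} \tag{2.1}$$

If $\Phi$ is also convex, the standard lower bound for smooth convex functions [15, Theorem 2.1.5] takes the form

$$\Phi(u)+\Phi(u')-\langle u,T(u')\rangle\ge2\kappa\|T(u)-T(u')\|^2 \tag{2.2}$$

for some $\kappa>0$.

**Definition 2.3.** For a sequence $v$, let $\varrho(v)=\limsup_k\|v^k\|^{1/k}$. The sequence is *flat* if $\varrho(v)=0$, and *converges linearly* to $0$ if $\varrho(v)<1$.

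An *exponential polynomial* is a finite sum $e^k=\sum P_\lambda(k)\lambda^k$ with polynomials $P_\lambda$ and real *bases* $\lambda\neq0$. It is *positive* if all its bases are positive.

The sequence $v$ has a (positive) *expansion of order $\theta\ge0$* if $\varrho(v-e)\le\theta$ for some (positive) exponential polynomial $e$. It has a *full* expansion if this holds for every $\theta>0$.

We use the following elementary facts.

- A nonzero positive exponential polynomial equals $k^d\lambda^k(u+o(1))$ with $u\ne0$. Thus every linear form has eventually constant sign along it, and it eventually stays in one piece of any conical cover.
- A sequence is an exponential polynomial exactly when its even and odd subsequences are positive exponential polynomials. For such a sequence, $\varrho$ is the largest modulus of a base.
- A full expansion determines a unique formal series $\hat v=\sum P_\lambda(k)\lambda^k$, with finitely many bases outside each neighborhood of $0$. This series vanishes exactly when $v$ is flat.
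- When the bases lie in $(0,1)$, Taylor's formula shows that $v\mapsto\hat v$ commutes with substitution into analytic germs vanishing at $0$. It also commutes with the shift $v_+^k:=v^{k+1}$.

For a formal series with bases in $(0,1)$, put

$$[\hat v]_N=\sum_\lambda\ \sup_{k\ge N}\|P_\lambda(k)\|\lambda^{k/2}.$$

We call the series *convergent* if this is finite for some $N$. The terms with $\lambda\le\mu$ then sum to $O(\mu^{k/2})$, so the series is the full expansion of its sum. In particular, a convergent series with flat sum is zero. The norm $[\cdot]_N$ is submultiplicative, and it tends to $0$ as $N\to\infty$ for a convergent series. Hence substitution into analytic germs vanishing at $0$ preserves convergence.

The next lemma is a majorant argument of the classical Poincaré–Dulac type.

**Lemma 2.4.** *Let $y$ have a full expansion with bases in $(0,1)$. Suppose that $y^k-S(y^{k+1})$ is flat, where $S$ is analytic near $0$ and $S(0)=0$. Then $\hat y$ is convergent.*

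*Proof.* Formally, $\hat y=S(\hat y_+)$. Write $S=\sum_{i\ge1}S_i$, where $S_i$ is given by a symmetric $i$-linear map. Choose $r>0$ and $\theta>0$ such that

$$\sum_{i\ge2}\|S_i\|s^i\le s\quad(0\le s\le r),\qquad (1+\|S_1\|)\sqrt\theta\le\tfrac12.$$

Let $e$ be the sum of the terms of $\hat y$ with base greater than $\theta$, and fix $N$ with $[e]_N\le r/4$. Let $z_l$ be the sum of the next $l$ terms, in decreasing order of base.

We prove $[z_l]_N\le r/2$ by induction. The shift multiplies the norm of a term with base $\lambda$ by at most $\sqrt\lambda$. A product of several terms has a smaller base than each factor. Therefore $z_l-S_1((z_l)_+)$ consists of some of the terms of $\sum_{i\ge2}S_i((e+z_{l-1})_+)$. By the induction hypothesis, the argument of $S_i$ here has norm at most $r$. Hence

$$[z_l]_N\le\|S_1\|\sqrt\theta\,[z_l]_N+\tfrac r4+\sqrt\theta\,[z_{l-1}]_N\le\tfrac12[z_l]_N+\tfrac r4.\qquad\square$$

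## 3. The method and its convergence

Throughout this section, the standing assumptions and (A1)–(A3) hold, and $2\bar L\succ L$.

---

**Algorithm 1** GPL-IRL1 [9]

Choose $x^0\in\operatorname{dom}F$ and a symmetric matrix $\bar L\succ0$. For $k=0,1,\dots$, compute

1. $w^k=\nabla h(g(x^k))$,
2. $x^{k+1}=\arg\min_x\ \langle\nabla f_1(x^k),x\rangle+f_2(x)+\langle w^k,g(x)\rangle+\frac12\|x-x^k\|_{\bar L}^2$.

---

The following result is obtained in [9, Theorems 3.2–3.5] from the framework of [1]. Concavity of $h$ is not listed there, but it is used in the majorization step.

**Theorem 3.1 (Kang).** *The sequence $\{x^k\}$ has finite length and converges to a critical point $\bar x$ of $F$, and $F(x^k)\to F(\bar x)$. Moreover,*

$$F(x^{k+1})+c\|x^{k+1}-x^k\|^2\le F(x^k),\qquad \operatorname{dist}(0,\partial F(x^{k+1}))\le C\|x^{k+1}-x^k\|.$$

We first reduce the late iterations to projections onto the critical cone. This adapts the exposed face argument of Burke and Moré [2] to varying weights.

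**Lemma 3.2.** *In suitable affine coordinates with $\bar x=0$, there are a polyhedral cone $K$, a conewise quadratic function $\Psi$ and a continuous map $R$ such that*

$$x^{k+1}=\Pi_K\big(\nabla\Psi(x^k)+R(x^k,x^{k+1})\big)\quad\text{for large }k, \tag{3.1}$$

$$F(x)-F(0)=\tfrac12\|x\|^2-\Psi(x)+O(\|x\|^3)\quad\text{for }x\in K\text{ near }0. \tag{3.2}$$

*They have the following properties.*

1. *For each piece $\sigma$ of a conical cover for $\Psi$, the map $R$ agrees on $\sigma\times\mathbb R^n$, near $0$, with an analytic map vanishing to second order. In particular, its Lipschitz constant on the ball of radius $r$ is $O(r)$.*
2. *$\Psi$ is convex if $\bar L\succeq L$, and strongly convex if $\bar L\succ L$.*
3. *If $\bar x$ is not a knot, then $\nabla\Psi$ is linear and $R$ is analytic.*
4. *If the problem is piecewise quadratic, then $R=0$ near $0$.*

*Proof.* Translate $\bar x$ to $0$ and let $\bar w=\nabla h(g(0))$. Near $0$ we have $\pi_i=\pi_i(0)+\pi_i'$, with $\pi_i'$ sublinear and polyhedral. For large $k$, the optimality condition of Step 2 says that $x^{k+1}$ minimizes

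$$D_k(u)=\Big\langle\nabla f_1(x^k)+\nabla A_0(x^{k+1})+\sum_{i\ge1}w_i^k\nabla A_i(x^{k+1})+\bar L(x^{k+1}-x^k),u\Big\rangle+\pi_0'(u)+\sum_{i\ge1}w_i^k\pi_i'(u).$$

A sublinear function with a minimizer is nonnegative, so $D=\lim_kD_k\ge0$. Let $K=\{D=0\}$. Hoffman's error bound for linear inequalities [8] gives $D\ge c\operatorname{dist}(\cdot,K)$. The function $D_k$ is the sum of $D$ and a function whose Lipschitz constant tends to $0$. Therefore $x^{k+1}\in K$ for large $k$.

On $K$, the function $\pi_0'+\sum\bar w_i\pi_i'$ is linear. Hence $\pi_0'$ and every $\pi_i'$ with $\bar w_i>0$ are linear on $K$. The other $\pi_i'$ are linear by (A3). Replace each $\pi_i$ by an affine function that agrees with it on $K$ near $0$. This turns $f_2$ and $g$ into analytic maps $\tilde f_2$ and $\tilde g$. Put

$$\Gamma(x,y)=\nabla f_1(x)+\nabla\tilde f_2(y)+\tilde g'(y)^T\nabla h(\tilde g(x))+\bar L(y-x).$$

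For large $k$ we have $D_k=\langle\Gamma(x^k,x^{k+1}),\cdot\rangle$ on $K$. Thus $\Gamma(0,0)\perp K$, and

$$\Gamma(0,0)-\Gamma(x^k,x^{k+1})\in N_K(x^{k+1}).$$

By (A2), $\Gamma(0,0)-\Gamma(x,y)=\nabla\Psi(x)+R(x,y)-Jy$, where $R$ has property 1 and

$$J=\bar L+\nabla^2A_0(0)+\sum_{i\ge1}\bar w_i\nabla^2A_i(0)\succ0,\qquad \Psi(x)=\tfrac12\|x\|^2_{\bar L}-f_1^{0}(x)-h^{g(0)}(\tilde g'(0)x).$$

In the variable $J^{1/2}x$, the inclusion becomes (3.1). On $K$ near $0$, the function $F$ agrees with a function whose gradient is $\Gamma(x,x)$, which gives (3.2). In the original variables, $\Psi-\frac12\|\cdot\|^2_{\bar L-L}$ is convex, which gives property 2. Properties 3 and 4 follow from the formula for $\Gamma$. □

Linear convergence follows from either of two usual conditions. Neither involves strict complementarity.

**Lemma 3.3.** *The convergence is linear if $F$ has KL exponent $1/2$ at $\bar x$, or if $F(x)\ge F(\bar x)+c\|x-\bar x\|^2$ near $\bar x$.*

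*Proof.* It suffices to show $F(x^{k+1})-F(\bar x)\le C\|x^{k+1}-x^k\|^2$. By Theorem 3.1, the value gaps and then the steps decay geometrically.

Under the first condition, the inequality follows from the subgradient bound in Theorem 3.1. Under the second, (3.2) gives $\|x\|^2-\langle\nabla\Psi(x),x\rangle\ge c\|x\|^2$ on $K$. By (3.1),

$$\|x^{k+1}\|^2=\langle\nabla\Psi(x^k)+R(x^k,x^{k+1}),x^{k+1}\rangle.$$

Hence $c\|x^{k+1}\|\le C\|x^{k+1}-x^k\|+o(\|x^k\|+\|x^{k+1}\|)$, so $\|x^{k+1}\|\le C\|x^{k+1}-x^k\|$. Now apply (3.2). □

Next we treat $R$ as a forcing term and study the recurrence

$$v^{j+1}=BT_j(v^j)+b^j\quad\text{for large }j. \tag{3.3}$$

Here $B$ is a symmetric matrix, and $T_0,T_1$ are the gradients of convex conewise quadratic functions $\Phi_0,\Phi_1$. For objects defined only with subscripts $0$ and $1$, subscripts are read modulo $2$.

We use a two-step energy of the kind introduced for symmetric threshold networks [5, 14]. Given vectors $p_0,p_1$ and any sequence $\zeta^j$, set

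$$\xi^j=T_j(\zeta^j),\qquad a_j=\Phi_j(\zeta^j),\qquad\Delta^j=\xi^{j+1}-\xi^{j-1},\qquad\delta_j=\|\Delta^j\|,$$

$$\varepsilon^j=\zeta^{j+1}-B\xi^j-p_{j+1},\qquad r_j=\delta_j+\|\varepsilon^{j-1}\|+\|\varepsilon^j\|,$$

$$E_j=a_{j-1}+a_j-\langle B\xi^{j-1},\xi^j\rangle-\langle p_{j-1},\xi^{j-1}\rangle-\langle p_j,\xi^j\rangle.$$

By (2.2),

$$a_j\ge2\kappa\|\xi^j\|^2,\qquad a_{j+1}-a_{j-1}\le\langle\zeta^{j+1},\Delta^j\rangle-2\kappa\delta_j^2. \tag{3.4}$$

**Lemma 3.4.** *There are a finite set $\mathcal V\subset\mathbb R$ and a number $\gamma>0$ with the following properties.*

1. $E_{j+1}-E_j\le\langle\varepsilon^j,\Delta^j\rangle-2\kappa\delta_j^2\le-\kappa\delta_j^2+C\|\varepsilon^j\|^2$.
2. *If $r_j\le\gamma$, then $\operatorname{dist}(E_{j+1},\mathcal V)\le Cr_j^2$.*
3. *$|E_{j+1}|\le C(1+r_j^2+\|\xi^j\|+\|\xi^{j+1}\|)$. If $p_0=p_1=0$, then $|E_{j+1}|\le Cr_j^2$.*

*Proof.* Since $B$ is symmetric, $E_{j+1}-E_j=a_{j+1}-a_{j-1}-\langle B\xi^j+p_{j+1},\Delta^j\rangle$. Part 1 follows from (3.4).

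Let $z=(\zeta^j,\zeta^{j+1})$ and $p=(p_j,p_{j+1})$. Then $(\xi^j,\xi^{j+1})=Qz$ for one of finitely many symmetric block diagonal matrices $Q$. Put

$$M=I-\begin{pmatrix}0&B\\B&0\end{pmatrix}Q,\qquad\mathcal E(z)=\tfrac12\langle QMz,z\rangle-\langle Qp,z\rangle.$$

The matrix $QM$ is symmetric. We have $E_{j+1}=\mathcal E(z)$ and $\nabla\mathcal E(z)=Q(Mz-p)$. Moreover, $Mz-p=(\varepsilon^{j-1}-B\Delta^j,\varepsilon^j)$ has norm at most $Cr_j$.

If the system $Mz'=p$ has no solution, then $r_j$ is bounded away from zero, and a small $\gamma$ excludes this case. Otherwise $z$ lies within $Cr_j$ of the affine solution set. On that set $\nabla\mathcal E$ vanishes and $\mathcal E$ is constant. Collecting these finitely many constants in $\mathcal V$ proves part 2.

The same argument with $p=0$ gives $|\langle QMz,z\rangle|\le C\|Mz\|^2$ for all $z$, and part 3 follows. □

The next lemma is the main step. It finds the leading term of a solution even when the forcing is resonant. Its case $d=0$ follows the error bound argument of Luo and Tseng [13].

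**Lemma 3.5.** *Let $v$ solve (3.3) with $b^j=P_j(j)+O(\tau^j)$, where $0<\tau<1$ and $P_0,P_1$ are polynomials of degree at most $d$, with $d\ge0$.*

1. *If $\varrho(v)\le1$, then $v^j=O(j^{d+1})$.*
2. *If $v^j=o(j^{d+1})$, then $v^j=j^d(u_j+o(1))$ for some $u_0,u_1$. If $d=0$, the error decays geometrically.*

*Proof.* For part 1, take $\zeta=v$ and $p_0=p_1=0$. Lemma 3.4 gives

$$E_{j+1}\le E_j-\kappa\delta_j^2+Cj^{2d},\qquad|E_{j+1}|\le C(\delta_j^2+j^{2d}).$$

Hence $(1\pm c)E_{j+1}\le E_j+Cj^{2d}$ for some $c\in(0,1)$ and both signs. Iterating with the plus sign gives $E_j\le Cj^{2d}$. Iterating with the minus sign gives

$$E_j\ge(1-c)^NE_{j+N}-C\sum_{i\ge0}(1-c)^i(j+i)^{2d}.$$

Since $\varrho(E)\le1$, letting $N\to\infty$ gives $E_j\ge-Cj^{2d}$. Thus $\delta_j=O(j^d)$, so $\xi^j$ and $v^j$ are $O(j^{d+1})$.

For part 2, take $\zeta^j=v^j/s_j$ with $s_j=j(j+1)\cdots(j+d-1)$, and $s_j=1$ if $d=0$. Then $\zeta^j=o(j)$ and $s_{j+1}/s_j=1+d/j$. There are vectors $p_0,p_1,q_0,q_1$ with $b^j/s_j=p_{j+1}+q_{j+1}/j+O(j^{-2})$. By (3.3),

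$$\varepsilon^j=\frac{q_{j+1}-d\zeta^{j+1}}j+O(j^{-2})\to0,\qquad\|\zeta^{j+1}\|\le C(1+\|\xi^j\|). \tag{3.5}$$

If $d=0$, then $\varepsilon^j=O(\tau^j)$, and we put $W_j=0$. If $d\ge1$, we put

$$W_j=d(a_{j-1}+a_j)-\langle q_{j-1},\xi^{j-1}\rangle-\langle q_j,\xi^j\rangle+C_0.$$

By (3.4), we can choose $C_0$ so that $W_j\ge c(1+\|\xi^{j-1}\|^2+\|\xi^j\|^2)$, and we have $W_{j+1}-W_j\le\langle d\zeta^{j+1}-q_{j+1},\Delta^j\rangle$. In both cases, Lemma 3.4(1) yields

$$E_{j+1}-E_j+\frac{W_{j+1}-W_j}j\le-\kappa\delta_j^2+Cj^{-4}. \tag{3.6}$$

*Step 1: the energy converges.* Let $V_j=E_j+W_j/j$. By (3.6),

$$V_{j+1}\le V_j-\kappa\delta_j^2-\frac{W_{j+1}}{j(j+1)}+Cj^{-4}, \tag{3.7}$$

so $V_j$ has a limit in $[-\infty,\infty)$.

Suppose that the limit is $-\infty$. Then $E_j\to-\infty$, and Lemma 3.4(2) forces $r_j>\gamma$ for large $j$. Hence $\delta_j\ge\gamma/2$, which gives $V_{j+1}\le V_j-\frac\kappa2\delta_j^2$ and $V_j\le-cj$ for large $j$. By Lemma 3.4(3),

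$$|V_{j+1}|\le|E_{j+1}|\le C\delta_j^2+o(j).$$

Thus $\delta_j^2\ge c|V_j|$, and $|V_j|$ grows geometrically. This contradicts $E_j=O(j^2)$.

The limit is therefore finite, so $\sum(\delta_j^2+W_j/j^2)<\infty$ and $r_j\to0$. By Lemma 3.4, $\operatorname{dist}(E_j,\mathcal V)\to0$ and $\limsup(E_{j+1}-E_j)\le0$. The element of $\mathcal V$ nearest to $E_j$ is then eventually nonincreasing, hence eventually equal to some $\bar E$. Thus

$$|E_{j+1}-\bar E|\le Cr_j^2\quad\text{for large }j. \tag{3.8}$$

If $d=0$, let $S_j=\sum_{i\ge j}\delta_i^2$. Lemma 3.4(1) and (3.8) give $\kappa S_{j+1}\le C(S_j-S_{j+1})+C\tau^{2j}$. So $\delta_j$ decays geometrically. The even and odd subsequences of $\xi$, and then of $v$, converge geometrically. From now on, let $d\ge1$.

*Step 2: $\zeta$ is bounded and varies slowly.* By (3.5), $r_j^2\le C(\delta_j^2+W_j/j^2)$, which is summable. Let

$$U_j=j(V_j-\bar E)=j(E_j-\bar E)+W_j.$$

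Since $\lim V_j\ge\bar E$, inequality (3.7) gives $U_j\ge-Cj^{-2}$. By (3.6) and (3.8),

$$U_{j+1}-U_j\le-\kappa j\delta_j^2+Cj^{-3}+Cr_j^2.$$

Hence $U_j$ is bounded and $\sum j\delta_j^2<\infty$. Using (3.8) again,

$$W_{j+1}\le U_{j+1}+C(j+1)r_j^2\le C+CW_j/j.$$

So $W_j$ is bounded, and therefore $\zeta^j$ is bounded.

The Cauchy–Schwarz inequality gives $\sum_{j=2N}^{4N}\delta_j\to0$. Since $\zeta^{j+1}=B\xi^j+p_{j+1}+o(1)$, the oscillation of $\zeta^j$ over the indices of either parity in $[2N,4N]$ tends to $0$. In particular, the cluster set of $(\zeta^{2N},\zeta^{2N+1})$ is connected, and each cluster point $u=(u_0,u_1)$ satisfies

$$u_{j+1}=BT_j(u_j)+p_{j+1}. \tag{3.9}$$

*Step 3: the cluster set is finite.* Say that two cluster points $u,u'$ have the same type if, for $i=0,1$, the points $u_i$ and $u_i'$ lie in the same pieces of $\Phi_i$. There are finitely many types. Let $u,u'$ have the same type, and put

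$$\omega_i=u_i-u_i',\qquad\eta_i=T_i(u_i)-T_i(u_i').$$

By (3.9), $B\eta_{j+1}=\omega_j$. Also, $\eta_i=Q\omega_i$ for the matrix $Q$ of every piece containing $u_i$. These matrices are symmetric, so $\langle\omega_i,T_i(\zeta)\rangle=\langle\eta_i,\zeta\rangle$ for all $\zeta$ near $u_i$ or $u_i'$.

Let $N\to\infty$ along a subsequence that defines $u$, and put $\mu_j=\langle\eta_j,\zeta^j-u_j\rangle$. For $2N\le j<4N$, the point $\zeta^j$ is uniformly close to $u_j$, so

$$\mu_{j+1}=\langle\omega_j,T_j(\zeta^j)-T_j(u_j)\rangle+\langle\eta_{j+1},\varepsilon^j\rangle=\mu_j+\langle\eta_{j+1},\varepsilon^j\rangle.$$

Summing over these $j$ and using (3.5), we obtain in the limit

$$0=\frac{\log2}2\sum_{i=0}^1\langle\eta_i,q_i-du_i\rangle.$$

The same identity holds with $u_i'$ in place of $u_i$. Subtracting gives $\sum_i\langle\eta_i,\omega_i\rangle=0$. By (2.2), $\langle\eta_i,\omega_i\rangle\ge4\kappa\|\eta_i\|^2$. Hence $\eta_0=\eta_1=0$, so $\omega_0=\omega_1=0$ and $u=u'$.

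The cluster set is finite and connected, so it is a single point. □

**Theorem 3.6.** *Let $v$ solve (3.3). If $b$ has an expansion of order $\theta_0\ge0$, then so does $v$. If $b=0$, then $v$ is eventually an exponential polynomial.*

*Proof.* Let $\Lambda$ be the finite set consisting of

- the moduli of the bases in the given expansion of $b$, and
- the square roots of the positive eigenvalues of the matrices $BQ_1BQ_0$, where $Q_i$ is a matrix of $\Phi_i$.

The number $\theta=\varrho(v)$ is finite because the $T_i$ are Lipschitz. If $\theta\le\theta_0$, the first assertion holds. Suppose that $\theta>\theta_0$.

By (3.3), $\varrho(b)\le\theta$. Thus $y^j=v^j/\theta^j$ solves a recurrence of the form (3.3), with matrix $B/\theta$ and forcing $P_j(j)+O(\tau^j)$. Lemma 3.5(1) shows that $y$ grows at most polynomially. So Lemma 3.5(2) applies for some $d$ and gives $y^j=j^d(u_j+o(1))$.

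By (2.1), the sequence $y^j-j^du_j$ solves a recurrence of the same form. The functions $\Phi_i$ are replaced by $\Phi_i^{u_i}$, and the forcing is increased by

$$j^d\theta^{-1}BT_j(u_j)-(j+1)^du_{j+1}.$$

The new solution is $o(j^d)$. Hence the new forcing is $o(j^d)$, and its polynomial part has degree less than $d$. We may therefore apply Lemma 3.5(2) with $d-1$, and continue down to degree $0$, where the remainder decays geometrically.

In terms of $v$, we have subtracted an exponential polynomial with bases $\pm\theta$. The remainder has $\varrho<\theta$ and solves a recurrence (3.3). Its piece matrices are among the original ones, and its forcing has changed only by terms with bases $\pm\theta$.

We claim that $\theta\in\Lambda$. This is clear if $P_0$ or $P_1$ is nonzero. Otherwise consider the first nonzero pair $(u_0,u_1)$ that was subtracted, which exists because $\varrho(v)=\theta$. It satisfies $\theta u_{j+1}=BT_j(u_j)$, so $\theta^2$ is an eigenvalue of some $BQ_1BQ_0$.

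Repeating the procedure on the remainder produces strictly decreasing elements of $\Lambda$. After finitely many repetitions, the remainder has $\varrho\le\theta_0$.

Finally, let $b=0$ and take $\theta_0=0$. The last remainder $\zeta$ is flat. Its forcing is a flat exponential polynomial, hence zero. With $\xi^j$ and $a_j$ defined from the last functions $\Phi_i$, we have

$$2a_j=\langle B\xi^{j-1},\xi^j\rangle=\langle\xi^{j-1},\zeta^{j+1}\rangle\le2\sqrt{a_{j-1}a_{j+1}},$$

where the inequality follows from (2.2) and homogeneity. If $a_j>0$ for some large $j$, the ratios $a_{i+1}/a_i$ are positive and nondecreasing for $i\ge j$. This contradicts flatness. So $a_j=0$ for large $j$, and then $\xi^j=0$ and $\zeta^{j+1}=0$. □

We now return to the algorithm.

**Theorem 3.7.** *Suppose that $\bar L\succeq L$ or that $\bar x$ is not a knot.*

1. *If the convergence is linear, then $x^k-\bar x$ has a full expansion.*
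2. *If the problem is piecewise quadratic, then $x^k-\bar x$ is eventually an exponential polynomial.*

*In both cases the bases lie in $(-1,1)$, and they are positive if $\bar L\succeq L$.*

*Proof.* Use the coordinates of Lemma 3.2 and write $R^k=R(x^k,x^{k+1})$. We put (3.1) in the form (3.3).

If $\bar L\succeq L$, take $B=I$, $T_0=\nabla\Psi$, $T_1=\Pi_K$, and

$$v^{2k}=x^k,\qquad v^{2k+1}=\nabla\Psi(x^k)+R^k,\qquad b^{2k}=R^k,\qquad b^{2k+1}=0.$$

Theorem 3.6, applied with order $\sqrt\theta$, shows that $x$ has a positive expansion of order $\theta$ whenever $(R^k)$ has one.

If $\bar x$ is not a knot, write $\nabla\Psi(x)=Bx$ and take

$$T_0=T_1=\Pi_K,\qquad v^{k+1}=Bx^k+R^k,\qquad b^k=R^k.$$

Then $x^k=\Pi_K(v^k)$. The map $\Pi_K$ is Lipschitz, and it sends an exponential polynomial to a sequence that is eventually an exponential polynomial. Hence $x$ has an expansion of order $\theta$ whenever $(R^k)$ has one.

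Part 2 follows from the last assertion of Theorem 3.6, since $R^k=0$ for large $k$.

For part 1, fix $\rho\in(0,1)$ with $\varrho(x)\le\rho$. Suppose that $\varrho(x-e)\le\theta\le\rho$ for an exponential polynomial $e$, which is positive in the first case. This holds initially with $e=0$ and $\theta=\rho$. We have $\varrho(e)\le\rho$, so Lemma 3.2(1) gives

$$\varrho\big(R^k-R(e^k,e^{k+1})\big)\le\rho\theta.$$

In the first case $e^k$ eventually stays in one piece, and in the second case $R$ is analytic. By Taylor's formula, $R(e^k,e^{k+1})$ has a full expansion, which is positive in the first case. So $(R^k)$, and therefore $x$, has an expansion of order $\rho\theta$ of the required kind. Induction gives a full expansion.

The bases have modulus less than one because $x^k\to0$. □

An expansion does not control flat terms, and these could still change the support infinitely often. The main theorem removes them when $\bar L\succ L$.

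**Theorem 3.8.** *Assume the standing assumptions, (A1)–(A3) and $2\bar L\succ L$. Let $\{x^k\}$ be generated by GPL-IRL1, and let $\bar x$ be its limit.*

**(a)** *If $\bar L\succ L$ and the convergence is linear, then (1.2) holds for all large $k$, with a convergent series.*

**(b)** *If $\bar L\succeq L$ and the problem is piecewise quadratic, then (1.2) holds for all large $k$, with a finite sum.*

**(c)** *Suppose that $\bar x$ is not a knot. If the convergence is linear, then $x^k-\bar x$ has a full expansion with bases in $(-1,1)$. If the problem is piecewise quadratic, then $x^k-\bar x$ eventually equals a finite sum of such terms.*

*Proof.* Parts (b) and (c) are contained in Theorem 3.7. For (a), use the coordinates of Lemma 3.2 and put

$$H(x,y)=\nabla\Psi(x)+R(x,y)-y,\qquad\nu^k=H(x^k,x^{k+1})\in N_K(x^{k+1}).$$

All statements below are for large $k$.

*Step 1: the expansion converges.* Take a finite set of linear forms whose half-spaces define $K$ and all the pieces. By Theorem 3.7, for each such form $\ell$, the sequence $\ell(x^k)$ is either flat or asymptotic to a nonzero multiple of some $k^d\lambda^k$ with $\lambda>0$. Let $Y$ be the intersection of the kernels of the forms of the first kind. Then $x-\Pi_Yx$ is flat.

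Only forms of the first kind can vanish at $x^{k+1}$. The cone $N_K(x^{k+1})$ is generated by such forms, so

$$\nu^k\perp Y. \tag{3.10}$$

If a sequence in $Y$ differs from $x$ by a flat sequence, every chosen form has eventually constant sign along it. These signs do not depend on the sequence. Thus all such sequences eventually lie in one piece $\sigma$. Let $H_\sigma$ be the analytic map that agrees with $H$ on $\sigma\times\mathbb R^n$ near $0$.

Put $y^k=\Pi_Yx^k$. By (3.10) and the Lipschitz continuity of $H$, the sequence $\Pi_YH_\sigma(y^k,y^{k+1})$ is flat. The matrix of $\Psi$ on $\sigma$ is positive definite, so its compression to $Y$ is invertible. By the analytic implicit function theorem, the equation $\Pi_YH_\sigma(y,y')=0$ on $Y\times Y$ is locally solved by $y=S(y')$. Moreover, $y^k-S(y^{k+1})$ is flat.

By Lemma 2.4, the series $\hat x=\hat y$ is convergent. Let $\tilde x^k\in Y$ be its sum. Then $z^k=x^k-\tilde x^k$ is flat.

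*Step 2: the remainder is zero.* The sequence

$$\tilde\nu^k=H(\tilde x^k,\tilde x^{k+1})=H_\sigma(\tilde x^k,\tilde x^{k+1})$$

is the sum of a convergent series, and $\nu-\tilde\nu$ is flat. By (3.10), $\Pi_Y\tilde\nu$ is flat, hence zero.

Let $u_1,\dots,u_s$ generate the cone $K$. For each $i$, either $\langle u_i,\tilde\nu^k\rangle=0$ for all large $k$, or this sequence has a nonzero leading term. In the second case, $\langle u_i,\nu^k\rangle\ne0$ for all large $k$.

Write $x^k$ as a nonnegative combination of the $u_i$. Since $\nu^{k-1}\in N_K(x^k)$, only generators orthogonal to $\nu^{k-1}$ can occur. These belong to the first case, so $\langle\tilde\nu^k,x^k\rangle=0$. Both $\nu^k$ and $\tilde\nu^k$ are orthogonal to $\tilde x^k\in Y$. Consequently,

$$\langle\nu^k-\tilde\nu^k,z^k\rangle=\langle\nu^k,x^k\rangle\le0.$$

On the other hand, Lemma 3.2(1) gives

$$\nu^k-\tilde\nu^k=\nabla\Psi(x^k)-\nabla\Psi(\tilde x^k)-z^{k+1}+o(\|z^k\|+\|z^{k+1}\|).$$

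Strong convexity of $\Psi$ now yields $\|z^{k+1}\|\ge c\|z^k\|$. Since $z$ is flat, $z^k=0$ for all large $k$. □

**Corollary 3.9.** *In cases (a) and (b), the following statements hold.*

1. *If $\varphi$ is analytic near $(\bar x,\bar x)$, the sign of $\varphi(x^k,x^{k+1})$, as an element of $\{-1,0,1\}$, is eventually constant.*
2. *The support and the signs of $x^k$ are eventually constant, every coordinate is eventually monotone, and (1.3) holds.*
3. *Either $x^k=\bar x$ for large $k$, or $x^k-\bar x=k^d\lambda^k(u+o(1))$ with $u\ne0$ and $0<\lambda<1$. In the latter case, $\|x^{k+1}-\bar x\|/\|x^k-\bar x\|\to\lambda$.*

*In the piecewise quadratic case of (c), these statements hold for each of the sequences $\{x^{2k}\}$ and $\{x^{2k+1}\}$.*

*Proof.* The sequence $\varphi(x^k,x^{k+1})-\varphi(\bar x,\bar x)$ is eventually the sum of a convergent series. It therefore vanishes eventually or has a nonzero leading term, which proves part 1. For part 2, take $\varphi(x,y)=x_i$ and $\varphi(x,y)=y_i-x_i$. Part 3 is obtained from the leading term of (1.2). The last assertion holds because the even and odd subsequences of an exponential polynomial are positive exponential polynomials. □

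## 4. Examples

**Sparse regression and imaging.** Let $g_i(x)=|\langle\alpha_i,x\rangle|$ and $h(y)=\sum\phi_i(y_i)$ with $\phi_i'(0)>0$. Let $f_2$ be the indicator function of a polyhedron, and assume that $F$ is coercive. No independence of the vectors $\alpha_i$ is needed, so anisotropic total variation is included.

- If $f_1$ is a least squares, Huber or squared hinge loss and $\phi_i$ is the ℓ₁, SCAD or MCP penalty, the problem is piecewise quadratic. For $\bar L\succeq L$, Theorem 3.8(b) applies to every starting point.
- For the logistic loss or the penalty $\log(1+\rho y_i)$, Theorem 3.8(a) applies when $\bar L\succ L$ and either condition of Lemma 3.3 holds.

The deblurring model in [9, Section 4] also satisfies (A1)–(A3), and it has no knots.

**The final support can exceed the support of the limit.** Let $F(x)=(x-\frac12)^2+\log(1+|x|)$, with $L=2$ and $\bar L=4$. For $x^0>0$,

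$$x^{k+1}=\frac{x^k}2+\frac{x^k}{4(1+x^k)}.$$

The iterates are positive and converge linearly to $0$. So without strict complementarity, stabilization of the support cannot be improved to identification of the support of $\bar x$.

**The restrictions on $\bar L$ are needed.** Let $e_1,\dots,e_n$ be the standard basis, with indices modulo $n$. Let $\Theta$ be a semialgebraic function with $M$-Lipschitz gradient such that

$$\nabla\Theta(se_i)=\vartheta(s)e_{i+1},\qquad0<\vartheta(s)\le s\quad(s>0).$$

Take

$$f_1(x)=\tfrac12\|x\|^2-\epsilon\Theta(x)-\sum_ix_i,\qquad f_2=0,\qquad g_i(x)=|x_i|,\qquad h(y)=\sum_iy_i,\qquad\bar L=I.$$

For small $\epsilon>0$, the function $f_1$ is strongly convex and $\nabla f_1$ is co-coercive with $L=(1+\epsilon M)I$. Thus $2\bar L\succ L$, and $L$ is as close to $\bar L$ as we wish.

One iteration applies soft thresholding at level $1$ to $(1,\dots,1)+\epsilon\nabla\Theta(x)$. It maps $se_i$ to $\epsilon\vartheta(s)e_{i+1}$. From $x^0=e_1$, the iterates converge linearly to $0$, and their support has period exactly $n$. Three choices of $\Theta$ are of interest.

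1. For $n=2$, take $\Theta(x)=x_1x_2$. Period two occurs for a quadratic loss.
2. For $n\ge3$, let $\ell_i(x)=x_i-\sum_{j\ne i}x_j$ and take
$$\Theta(x)=\tfrac12\sum_i\Big(\max\{\ell_i(x)+x_{i+1},0\}^2-\max\{\ell_i(x),0\}^2\Big).$$
Here $\vartheta(s)=s$, the problem is piecewise quadratic, and the limit is a knot. So knots cannot be allowed in (c).
3. For $n\ge3$, take $\Theta(x)=(1+\|x\|^2)^{-1}\sum_ix_i^2x_{i+1}$. Here $\vartheta(s)=s^2/(1+s^2)$, the loss is analytic, and the iterates are flat but nonzero. So the expansion in (c) need not represent the iterates exactly.

In particular, the conditions on $\bar L$ in (a) and (b) cannot be replaced by $(1+\epsilon)\bar L\succeq L$ for any $\epsilon>0$.

## 5. Conclusion

Under (A1)–(A3), we strengthened the finite length theorem for GPL-IRL1 to an exact description of the late iterates, without strict complementarity. It holds for all piecewise quadratic problems when $\bar L\succeq L$, and for all linearly convergent sequences when $\bar L\succ L$. For larger steps, expansions with real bases remain valid for linearly convergent sequences whose limit is not a knot.

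We do not bound the iteration at which the support stabilizes, and we do not treat nonpolyhedral kinks such as those of Euclidean or nuclear norms. We also leave open the case of sublinear convergence, which is a discrete counterpart of the non-oscillation problem for analytic gradient flows discussed in [11].
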